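\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\grank}{grk}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\pf}[1]{\smallskip\noindent\textbf{Proof of #1:}}
\newcommand{\done}{\hfill$\blacksquare$\smallskip}

\title{\LARGE\bf Structural Completeness with Dependent Parameters of Any Fixed Rank Is Decidable in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameterized multi-channel linear system is structurally complete when some choice of its parameters leaves no eigenvalue fixed under decentralized feedback. Liu and Morse characterized this property by rank and subspace conditions when each parameter enters through a matrix of rank one. Here their characterization is extended to parameters of any rank $r$. For every fixed $r$, structural completeness of a system with rational data is then shown to be decidable in deterministic polynomial time, with an exponent depending on $r$.
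\end{abstract}

\section{Introduction}

In decentralized control, one is given a $k$-channel linear system
\begin{equation}\label{eq:system}
\dot x=Ax+\sum_{i=1}^k B_iu_i,\qquad y_i=C_ix
\end{equation}
with $x\in\R^n$, and the input $u_i$ may be computed only from the output $y_i$. The eigenvalues shared by all closed-loop matrices $A+\sum_iB_iF_iC_i$ form the \emph{fixed spectrum} of (\ref{eq:system}). Stabilization by linear time-invariant decentralized controllers is possible exactly when this set is stable, and spectrum assignment requires it to be empty \cite{WD,CM}. Anderson and Clements \cite{AC} described the fixed spectrum by $2^k$ rank tests. Lavaei and Sojoudi \cite{LS} gave a fast test for unrepeated eigenvalues.

The coefficients of a physical model usually depend on unknown parameters. Following Lin's treatment of controllability \cite{Lin}, Sezer and \v{S}iljak \cite{SS} determined when the fixed spectrum is generically empty, assuming that the nonzero entries are independent. A graphical form of their result appears in \cite{PSS}. Murota \cite{Murota} used matroid theory to obtain an efficient algorithm for models that combine fixed constants with independent parameters.

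Liu and Morse \cite{LM} allowed a parameter to occur in several entries, and called a system \emph{structurally complete} if its fixed spectrum is empty for some parameter value. For polynomial dependence, their Theorem 1 asks for a suitable parameter value for each of the $2^k$ sets of channels. Their Theorems 2 and 3 give much more explicit conditions, but require the coefficient matrix of every parameter to have rank one. That requirement excludes, for example, a reciprocal pair of entries $a_{ij}=a_{ji}$, or a scalar weight on a link that carries several signals. The same obstacle occurs for structural controllability, which is a special case. Rank-one dependence is well understood there \cite{ZZ}. For higher rank there are the matrix net criteria of \cite{AH}, which generally take exponential time, and results for particular networks \cite{ZXZ}.

The difficulty is partly explained by Edmonds' problem, which asks whether $\det(M_0+\sum_ip_iM_i)$ is the zero polynomial. This too is a special case of structural completeness. It is easy with randomness, but an unrestricted deterministic polynomial-time solution would imply new circuit lower bounds \cite{KI}. Such solutions are known for coefficients of rank one \cite{Lovasz,Geelen,IKS} and for spaces spanned by skew-symmetric matrices of rank two \cite{Lovasz}. Equality of two determinants with rank-one coefficients can also be tested \cite{CGGR}. For general coefficients the generic rank can be approximated \cite{BJP}, and coefficients of low rank have been studied for noncommuting parameters \cite{Iwamasa}. We know of no earlier exact deterministic polynomial-time algorithm that covers commuting parameters of every fixed rank.

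This paper replaces rank one by an arbitrary bound $r$. It first extends Theorem 2 of \cite{LM}: apart from a generic rank test, only the sets of channels whose transfer matrix to the remaining channels has rank less than $r$ need be examined. It then shows that, for fixed $r$, structural completeness can be read off at a point found by changing one variable at a time. For rational data this gives a deterministic polynomial-time algorithm. The exponent comes from a Ramsey argument, so the algorithm is of theoretical rather than practical interest.

Section \ref{sec:problem} specifies the systems considered, and Section \ref{sec:prelim} introduces the objects used in the tests. The theorems are stated in Section \ref{sec:main}. Their proofs occupy Section \ref{sec:analyses}.

\section{Problem Formulation}\label{sec:problem}

Let $B$ consist of the $B_i$ placed side by side, and let $C$ consist of the $C_i$ stacked vertically. Let $p=(p_1,\dots,p_q)$ and $r\ge1$. A \emph{rank-$r$ parameterization} of (\ref{eq:system}) is a real matrix
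\begin{equation}\label{eq:M}
M(p)=M_0+\sum_{i=1}^qp_iM_i=
\begin{bmatrix}\bar A&\bar B&G_1\\ \bar C&\bar D&G_2\\ H_1&H_2&N\end{bmatrix}
\end{equation}
such that $\rank M_i\le r$ for $i\ge1$, the block $N$ is lower triangular with unit diagonal for all $p$, and
\begin{equation}\label{eq:schur}
\begin{bmatrix}A(p)&B(p)\\ C(p)&0\end{bmatrix}=
\begin{bmatrix}\bar A&\bar B\\ \bar C&\bar D\end{bmatrix}-
\begin{bmatrix}G_1\\ G_2\end{bmatrix}N^{-1}
\begin{bmatrix}H_1&H_2\end{bmatrix}.
\end{equation}
The rank of $M_0$ is unrestricted.

The last block row and column of $M$ may be absent. The system matrices are then affine in $p$, with coefficients of rank at most $r$. If in addition $r=1$ and $M_0=0$, one obtains the linear parameterizations of \cite{LM}.

The block $N$ permits nonlinear dependence. Suppose the entries of $A,B,C$ are written using sums and products, with each parameter occurring at most $r$ times altogether. Such formulas are path sums in an acyclic graph with one arc for each occurrence of a constant or parameter \cite{Valiant}. Indexing $N$ by the internal vertices gives a rank-$r$ parameterization. In particular, every polynomial parameterization has this form for some $r$.

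The problem is to determine from $M_0,\dots,M_q$ whether the fixed spectrum is empty for some $p\in\R^q$, and to find such a $p$ when there is one.

\section{Preliminaries}\label{sec:prelim}

We write $\sigma(\cdot)$ for the set of eigenvalues and $\grank$ for the rank of a matrix over the field of rational functions in its variables. Let $\mathbf k=\{1,\dots,k\}$. For $\cS\subset\mathbf k$, form $B_{\cS}$ from the $B_i$ with $i\in\cS$, and $C_{\mathbf k-\cS}$ from the $C_i$ with $i\notin\cS$. Put
\begin{align*}
\Pi_{\cS}(\lambda,p)&=\begin{bmatrix}\lambda I-A&B_{\cS}\\ C_{\mathbf k-\cS}&0\end{bmatrix},\\
\rho(\cS)&=\grank C_{\mathbf k-\cS}(\lambda I-A)^{-1}B_{\cS}.
\end{align*}
Thus $\rho(\emptyset)=\rho(\mathbf k)=0$ and $\grank\Pi_{\cS}=n+\rho(\cS)$.

Let $F=\blkdiag\{F_1,\dots,F_k\}$. Let $\theta=(\theta_1,\dots,\theta_\nu)$ list $p_1,\dots,p_q$ followed by the entries of the $F_i$. The closed-loop and open-loop characteristic polynomials are
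\begin{align*}
P(\lambda,\theta)&=\det(\lambda I-A-BFC),\\
Q(\lambda,\theta)&=\det(\lambda I-A).
\end{align*}
The $i$th unit vector of $\R^\nu$ is denoted by $e_i$.

A \emph{pencil of width $w$} is a square complex matrix
\[
L(\theta)=L_0-\sum_{i=1}^\nu\theta_iU_iV_i
\]
together with its factors $U_i,V_i$ and one additional pair $U_0,V_0$. Each $U_i$ has $w$ columns and each $V_i$ has $w$ rows. Every minor of $L$ has degree at most $w$ in each $\theta_i$. Where $L$ is invertible, set $W_{ij}=V_iL^{-1}U_j$ for $0\le i,j\le\nu$. Then
\begin{equation}\label{eq:diff}
\partial W_{ij}/\partial\theta_\ell=W_{i\ell}W_{\ell j},\qquad 1\le\ell\le\nu.
\end{equation}

For $0\le i,j\le\nu$, let $\Omega_{ij}=(\omega_{ij}^{\alpha\beta})$ be a $w\times w$ matrix of independent indeterminates. Let $\cG_s$ be the set of integer polynomials in these indeterminates that have degree at most $s$ and whose coefficients have absolute values summing to at most $s$. For any polynomial $g$ in the indeterminates, $\hat g(\theta)$ denotes the result of substituting $W_{ij}(\theta)$ for $\Omega_{ij}$.

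For $g\in\cG_s$, substitute $V_i\adj(L)U_j$ for $\Omega_{ij}$ instead, and multiply each term of degree $d$ by $(\det L)^{s-d}$. This gives a polynomial $g_L(\theta)$ of degree at most $ws$ in each variable. Where $L$ is invertible,
\begin{equation}\label{eq:clear}
g_L=(\det L)^s\hat g.
\end{equation}

We now attach pencils to the system. For an $n\times n$ matrix $\Lambda$, let
\[
K(\Lambda,p,F)=\begin{bmatrix}
\Lambda-\bar A&-\bar B&-G_1&0\\
0&I&0&-F\\
H_1&H_2&N&0\\
-\bar C&-\bar D&-G_2&I
\end{bmatrix}.
\]
Taking the Schur complement of $N$ and using (\ref{eq:schur}) gives
\begin{equation}\label{eq:detK}
\det K=\det(\Lambda-A-BFC).
\end{equation}
The coefficient of $\theta_i$ in $K$ is independent of $\Lambda$ and has rank at most $r$. Write it as $-X_iY_i$, where $X_i$ has $r$ columns.

Let $\mathcal M=\{0,1,\dots,n(n+2r+2)\}$. For $\mu\in\mathcal M$ and $\lambda_0\in\sigma(A(0))$, put $\Lambda_j=\blkdiag\{\mu I_j,\lambda_0I_{n-j}\}$. For $1\le j\le n$, the \emph{test pencil} $(\mu,\lambda_0,j)$ is
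\[
L=\blkdiag\{K(\Lambda_j,p,F),\,K(\mu I,p,0)\}.
\]
It has width $2r$, with $U_i=\blkdiag\{X_i,X_i\}$ and $V_i=\blkdiag\{Y_i,Y_i\}$, except that the second blocks are zero for $i>q$. The matrix $U_0$ has $\lambda_0-\mu$ in position $(j,1)$, the matrix $V_0$ has $1$ in position $(1,j)$, and their other entries are zero.

The polynomials $g_L$, for $g\in\cG_s$ and $L$ a test pencil, are the \emph{test polynomials of level $s$}. A point $a\in\R^\nu$ is \emph{$s$-saturated} if each of these polynomials that vanishes at $a$ also vanishes on all $\nu$ coordinate lines $a+\R e_i$.

\section{Main Results}\label{sec:main}

The first two theorems characterize structural completeness in different ways. The third gives the algorithmic consequence of the second.

\begin{theorem}\label{thm:cuts}
A system with a rank-$r$ parameterization is structurally complete if and only if the following conditions hold.\\
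(i) $\grank(\lambda_0I-A-BFC)=n$ for every $\lambda_0\in\sigma(A(0))$.\\
(ii) For each $\cS\subset\mathbf k$ with $\rho(\cS)<r$, there is a $p\in\R^q$ such that $\rank\Pi_{\cS}(\lambda,p)\ge n$ for all $\lambda\in\C$.
\end{theorem}

\begin{remark}
For a linear parameterization, $r=1$ and $\sigma(A(0))=\{0\}$. When $\rho(\cS)=0$, the controllable space of $(A,B_{\cS})$ lies in the unobservable space of $(C_{\mathbf k-\cS},A)$. By the Kalman decomposition, the rank inequality in (ii) then holds for all $\lambda$ exactly when these spaces coincide. Theorem \ref{thm:cuts} thus reduces to Theorem 2 of \cite{LM}.
\end{remark}

\begin{remark}\label{rmk:sharp}
The threshold in (ii) is sharp. For $r\ge2$, let $\xi\in\R$ and $\eta,\zeta\in\R^{r-1}$, and consider
\begin{gather*}
\dot\xi=p\xi+u_2,\qquad \dot\eta=\zeta,\qquad \dot\zeta=u_1,\\
y_1=(\xi,\eta,\zeta),\qquad y_2=\zeta-p\eta.
\end{gather*}
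The coefficient of $p$ has rank $r$. The choice $p=1$, $u_1=\eta$, $u_2=0$ verifies (i). Since $C_1=I$ and $(A,B)$ is controllable, every $\cS\ne\{1\}$ satisfies the inequality in (ii). The transfer matrix for $\cS=\{1\}$ is $(\lambda-p)\lambda^{-2}I_{r-1}$, so $\rho(\cS)=r-1$. However, $\rank\Pi_{\cS}(p,p)=n-1$, and $p$ is always a fixed eigenvalue. In particular, the conditions of \cite[Theorem 2]{LM} do not suffice for rank-two parameterizations.
\end{remark}

\begin{theorem}\label{thm:local}
There is a computable function $s(r)$ with the following property. Let $a$ be any $s(r)$-saturated point of a system with a rank-$r$ parameterization. The system is structurally complete if and only if the following conditions hold.\\
(i) $P(\lambda_0,a)\ne0$ for every $\lambda_0\in\sigma(A(0))$.\\
(ii) For each $i\le q$, the polynomials $P(\lambda,a+te_i)$ and $Q(\lambda,a+te_i)$ have no common factor in $\C[\lambda,t]$ of positive degree in $t$.
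\end{theorem}

\begin{theorem}\label{thm:poly}
Fix $r\ge1$. There is a deterministic algorithm that, given a rank-$r$ parameterization with rational $M_0,\dots,M_q$, decides whether the system is structurally complete in time polynomial in the bit length of the input. If it is, the algorithm also finds a $p\in\{0,\dots,2nr\}^q$ for which the fixed spectrum is empty.
\end{theorem}

\begin{remark}
Only $r$ is fixed in Theorem \ref{thm:poly}. The numbers of states, channels and parameters are arbitrary, as are the multiplicities of the eigenvalues. Taking $k=1$ and $C=I$ gives the same result for structural controllability.
\end{remark}

\begin{remark}
Let $J(p)$ be a square affine matrix. The one-channel system
\[
A=\begin{bmatrix}0&J(p)\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\ I\end{bmatrix},\qquad C=I
\]
is structurally complete exactly when $\det J\not\equiv0$. Hence Theorem \ref{thm:poly} solves Edmonds' problem over the rationals for coefficients of any fixed rank. An algorithm whose running time is also polynomial in $r$ would solve that problem without a rank restriction.
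\end{remark}

\section{Analyses}\label{sec:analyses}

\subsection{Proof of Theorem \ref{thm:cuts}}

We use the following published test.

\begin{proposition}[Anderson and Clements \cite{AC}]\label{prp:AC}
For given $p\in\R^q$, a number $\lambda\in\C$ belongs to the fixed spectrum exactly when $\rank\Pi_{\cS}(\lambda,p)<n$ for some $\cS\subset\mathbf k$.
\end{proposition}

The next lemma is a standard consequence of the properties of resultants. Its division into constant and parameter-dependent factors is also used for controllability; see \cite{ZXZ}.

\begin{lemma}\label{lem:factor}
The system is structurally complete if and only if $P$ and $Q$ are coprime in $\C[\lambda,\theta]$. An irreducible common factor $\phi$ is independent of $F$ and may be taken monic of positive degree in $\lambda$. Either $\phi$ involves some $p_i$, or $\phi=\lambda-\lambda_0$ with $\lambda_0\in\sigma(A(0))$.
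\end{lemma}

\pf{Lemma \ref{lem:factor}}
The assertions about $\phi$ hold because $Q$ is monic in $\lambda$ and independent of $F$. If $\phi$ exists, then for every $p$ the roots of $\phi(\cdot,p)$ are fixed eigenvalues. Otherwise the resultant $\operatorname{Res}_\lambda(P,Q)$ is a nonzero polynomial in $\theta$. At a real point where it is nonzero, $A$ and $A+BFC$ have disjoint spectra, so the fixed spectrum is empty.\done

\pf{Theorem \ref{thm:cuts}}
(Necessity) If (i) fails at $\lambda_0$, then $\lambda_0$ is fixed for every $p$. Condition (ii) is necessary by Proposition \ref{prp:AC}.

(Sufficiency) Suppose that (i) holds and the system is not structurally complete. The factor $\phi$ supplied by Lemma \ref{lem:factor} must then involve some $p_i$.

We claim that for some $\cS$, the polynomial $\phi$ divides all $n\times n$ minors of $\Pi_{\cS}$. If not, choose for each $\cS$ a minor that is not divisible by $\phi$. Their product $\psi$ is coprime to $\phi$. Taking the resultant in $\lambda$ gives a real $p$ for which $\phi(\cdot,p)$ and $\psi(\cdot,p)$ have no common root. A root of $\phi(\cdot,p)$ is then a fixed eigenvalue at which every $\Pi_{\cS}$ has rank at least $n$. This contradicts Proposition \ref{prp:AC} and proves the claim.

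For this $\cS$ and every $p$, the rank of $\Pi_{\cS}$ is less than $n$ at the roots of $\phi(\cdot,p)$. It remains to show that $\rho(\cS)<r$. Choose a complex point $(\lambda,p)$ at which $\Pi_{\cS}$ has rank $n+\rho(\cS)$ and the leading coefficient of $\phi$ in $p_i$ is nonzero. Changing only $p_i$, we can reach a point $(\lambda,p')$ where $\phi=0$. By (\ref{eq:schur}), $\Pi_{\cS}$ is the Schur complement of an invertible block in an affine matrix whose $p_i$-coefficient has rank at most $r$. The change therefore alters its rank by at most $r$, and
\[
n+\rho(\cS)\le\rank\Pi_{\cS}(\lambda,p')+r\le n-1+r.
\]
Thus (ii) fails.\done

\subsection{Proof of Theorem \ref{thm:local}}

The main step passes from vanishing on coordinate lines to vanishing everywhere.

\begin{proposition}\label{prp:global}
For all $w,s\ge1$ there is an integer $s^*$, computable from $w$ and $s$ alone, with the following property. Let $L$ be a pencil of width $w$, and let $\det L(a)\ne0$. Suppose that for every $g\in\cG_{s^*}$ with $\hat g(a)=0$, the function $\hat g$ vanishes on all coordinate lines through $a$. Then every $g\in\cG_s$ with $\hat g(a)=0$ satisfies $\hat g\equiv0$.
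\end{proposition}

Its proof rests on two lemmas. Lemma \ref{lem:inner} shows that if many variables must move together before some $\hat g$ becomes nonzero, then every large group of these variables satisfies a nongeneric relation of its own at $a$. Repeating this argument produces successive drops in dimension. Lemma \ref{lem:chain} bounds the number of drops. The count in Lemma \ref{lem:inner} is in the spirit of rank concentration \cite{ASS}. The use of order-preserving maps and Dickson's lemma in Lemma \ref{lem:chain} follows a familiar way of proving finiteness up to symmetry \cite{SamSnowden}.

For $T\subset\{1,\dots,\nu\}$, let
\[
\cX_T=\{\theta\in\C^\nu:\theta_i=a_i\text{ for }i\notin T\}.
\]
Since $\det L(a)\ne0$, every $\hat g$ restricts to a rational function on $\cX_T$ that is analytic at $a$. To vanish on $\cX_T$ means that this restriction is the zero function.

For $1\le\ell\le\nu$, define a derivation $\delta_\ell$ of the polynomial ring by $\delta_\ell\Omega_{ij}=\Omega_{i\ell}\Omega_{\ell j}$. By (\ref{eq:diff}) and the product rule,
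\begin{equation}\label{eq:delta}
\widehat{\delta_\ell g}=\partial\hat g/\partial\theta_\ell,\qquad
\delta_\ell\cG_s\subset\cG_{2ws^2}.
\end{equation}

\begin{lemma}\label{lem:inner}
There are integers $z,s'$, computable from $w$ and $s$, with the following property. Let $\det L(a)\ne0$ and $g\in\cG_s$. Suppose that $\hat g$ does not vanish on $\cX_T$, but vanishes on $\cX_{T-\{\ell\}}$ for every $\ell\in T$. Then for each $Z\subset T$ with $|Z|\ge z$ there is an $h\in\cG_{s'}$, involving only the $\Omega_{ij}$ with $i,j\in Z$, such that $\hat h(a)=0$ and $\hat h$ does not vanish on $\cX_T$.
\end{lemma}

\pf{Lemma \ref{lem:inner}}
Let $J$ be the set of subscripts of the indeterminates occurring in $g$. Then $|J|\le\kappa$, where $\kappa=2s^2$. Choose $c$ so that
\begin{equation}\label{eq:count}
2^c>\bigl(1+w^2(\kappa+c)^2\bigr)^{2s},
\end{equation}
and put $z=c+\kappa$. Given $Z$, choose $Y\subset Z-J$ with $|Y|=c$. For $S\subset Y$, obtain $g_S$ from $g$ by applying $\delta_\ell$ once for each $\ell\in S$, in increasing order. All subscripts in $g_S$ lie in $J\cup Y$.

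Define the weight of $\omega_{ij}^{\alpha\beta}$ to be the number of its two subscripts that lie in $J$. Call it inner if its weight is zero, and outer otherwise. For $\ell\in Y$, the derivation $\delta_\ell$ preserves total weight. Each monomial of $g_S$ therefore has weight at most $2s$, and hence at most $2s$ outer factors. Consequently
\begin{equation}\label{eq:Gamma}
(g_S)_{S\subset Y}=\Gamma v,
\end{equation}
where the column $v$ lists the monomials of degree at most $2s$ in the outer indeterminates with subscripts in $J\cup Y$. The entries of $\Gamma$ are integer polynomials in the $\Omega_{ij}$ with $i,j\in Y$. The matrix $\Gamma$ has $2^c$ rows and, by (\ref{eq:count}), fewer columns. By (\ref{eq:delta}), all its minors lie in $\cG_{s'}$ for an $s'$ computable from $w$ and $s$.

Let $d$ be the rank of $\hat\Gamma$ over the rational functions on $\cX_T$. Since $\hat g$ does not vanish there, $1\le d<2^c$. Choose a nonsingular $d\times d$ submatrix and one further row. Cramer's rule gives a linear dependence among these $d+1$ rows of $\hat\Gamma$ whose coefficients are signed $d\times d$ minors. With (\ref{eq:Gamma}), this yields
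\begin{equation}\label{eq:relation}
\sum_{S\subset Y}\hat h_S\,\hat g_S=0\quad\text{on }\cX_T.
\end{equation}
Here each $h_S$ is zero or a signed minor of $\Gamma$, and not all $\hat h_S$ vanish on $\cX_T$.

Suppose that every $\hat h_S$ that does not vanish on $\cX_T$ is nonzero at $a$. Expand (\ref{eq:relation}) as a power series in $\epsilon_\ell=\theta_\ell-a_\ell$, $\ell\in T$, and order monomials lexicographically. By hypothesis, every monomial of $\hat g$ is divisible by every $\epsilon_\ell$. If $\epsilon^\gamma$ is its least monomial, then by (\ref{eq:delta}) the least monomial of $\hat g_S$ is
\[
\epsilon^\gamma\Big/\prod_{\ell\in S}\epsilon_\ell.
\]
Multiplication by a series with nonzero constant term does not change the least monomial. The nonzero summands of (\ref{eq:relation}) thus have distinct least monomials, and cannot sum to zero. This contradiction shows that one of the $h_S$ is the required $h$.\done

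The second lemma concerns matroids only. For a set $Z$ of positive integers, put
\[
E(Z)=Z\times Z\times\{1,\dots,w\}^2.
\]
Fix a sequence of positive integers $z_1,z_2,\dots$. A \emph{descending family of length $\tau$} is a sequence of matroid rank functions $d_1\ge d_2\ge\dots\ge d_\tau$ on the subsets of $E(\{1,\dots,\tau\})$ such that
\begin{equation}\label{eq:drop}
d_b(E(Z))>d_{b+1}(E(Z))
\end{equation}
whenever $b<\tau$, $Z\subset\{1,\dots,\tau\}$ and $|Z|\ge z_b$.

\begin{lemma}\label{lem:chain}
For every $w$ and every sequence $(z_b)$, there is a $\tau$ for which no descending family of length $\tau$ exists. If the sequence is computable, such a $\tau$ can be computed.
\end{lemma}

\pf{Lemma \ref{lem:chain}}
There are finitely many candidates of each length, so the second assertion follows from the first by exhaustive search. Suppose that families of all lengths exist. Keeping the first $\tau$ functions of a longer family and any $\tau$ indices, renumbered in order, gives a family of length $\tau$.

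An increasing injection $\varphi:Z\to Z'$ maps $E(Z)$ into $E(Z')$ by acting on the first two coordinates. Call a family homogeneous if $d_b(\varphi(E))=d_b(E)$ for all $b$, all such $\varphi$ between sets of its indices, and all $E\subset E(Z)$.

Homogeneous families of every length $\tau$ exist. Indeed, take a much longer family. Color each set $Z$ of at most $\tau$ indices by the restrictions of $d_1,\dots,d_\tau$ to the subsets of $E(Z)$, after renumbering $Z$ in order. The number of colors depends only on $w$ and $\tau$. Ramsey's theorem, applied once for each size $1,\dots,\tau$, gives $\tau$ indices whose subsets of equal size have equal colors.

Homogeneous families therefore form an infinite, finitely branching tree under truncation. K\H{o}nig's lemma provides homogeneous rank functions $d_1\ge d_2\ge\cdots$ on the finite subsets of $E(\{1,2,\dots\})$. They satisfy (\ref{eq:drop}) for all $b$ and all finite $Z$ with $|Z|\ge z_b$. On each finite set their values are eventually constant. The limit $d_\infty$ is thus also a homogeneous matroid rank function.

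Order each $E(Z)$ lexicographically. Increasing injections preserve this order. For a rank function $d$ and $e\in E(Z)$, call $(Z,e)$ \emph{$d$-redundant} if $e$ lies in the matroid closure of the earlier elements of $E(Z)$. Then $d(E(Z))$ is the number of $e$ for which $(Z,e)$ is not $d$-redundant.

For $e=(i,j,\alpha,\beta)$, define the type of $(Z,e)$ to be $(\alpha,\beta,\operatorname{sign}(i-j))$. Define its shape to be the triple counting the elements of $Z$ below both $i$ and $j$, strictly between them, and above both. Suppose $(Z',e')$ has the same type and a componentwise larger or equal shape. Then an increasing injection $Z\to Z'$ carries $e$ to $e'$. For homogeneous $d$, redundancy of $(Z,e)$ therefore implies redundancy of $(Z',e')$.

There are finitely many types. By Dickson's lemma, every set of triples of nonnegative integers has finitely many minimal elements. Hence all $d_\infty$-redundant pairs arise in this way from finitely many of them. For large $b$, these finitely many pairs are also $d_b$-redundant. Every $d_\infty$-redundant pair is then $d_b$-redundant, so for all finite $Z$,
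\[
d_b(E(Z))\le d_\infty(E(Z))\le d_{b+1}(E(Z)).
\]
Taking $|Z|=z_b$ contradicts (\ref{eq:drop}).\done

\pf{Proposition \ref{prp:global}}
Put $s_1=s$. Given $s_b$, let $z_b$ and $s'_b$ be the integers supplied by Lemma \ref{lem:inner}. Using (\ref{eq:delta}), choose $s_{b+1}\ge\max\{s_b,s'_b\}$ so that
\begin{equation}\label{eq:growth}
\delta_\ell^{\,j}\cG_{s_b}\subset\cG_{s_{b+1}}\quad\text{for all $\ell$ and all }j\le ws_b.
\end{equation}
Apply Lemma \ref{lem:chain} to the sequence $z_1,z_3,z_5,\dots$ to obtain $\tau$, and set $s^*=s_{3\tau}$. These choices depend only on $w$ and $s$.

Call $T$ \emph{$b$-active} if there is a $g\in\cG_{s_b}$ such that $\hat g(a)=0$ and $\hat g$ does not vanish on $\cX_T$. By hypothesis, a $b$-active set with $b\le3\tau$ has at least two elements. Suppose the conclusion fails. Then there is an inclusion-minimal $1$-active set $T_1$.

Let $b<3\tau$, and let $T_b$ be a minimal $b$-active set with witness $g$. By minimality, $g$ and $T_b$ satisfy the hypothesis of Lemma \ref{lem:inner}. Pick $\ell\in T_b$, and let $j$ be the order to which $\hat g$, restricted to $\cX_{T_b}$, vanishes along $\theta_\ell=a_\ell$. Since $\det L(a)\ne0$, equation (\ref{eq:clear}) gives $j\le ws_b$. The derivative $\partial^j\hat g/\partial\theta_\ell^j$ does not vanish on $\cX_{T_b-\{\ell\}}$. It is zero at $a$, because $\hat g$ vanishes on the line $\cX_{\{\ell\}}$. By (\ref{eq:growth}), $T_b-\{\ell\}$ is $(b+1)$-active. Choose a minimal $(b+1)$-active subset $T_{b+1}$ of it. We obtain
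\[
T_1\supsetneq T_2\supsetneq\dots\supsetneq T_{3\tau},
\]
and in particular $|T_{2\tau}|\ge\tau$.

Choose $\tau$ elements of $T_{2\tau}$, and renumber the variables so that they are $1,\dots,\tau$. Identify $(i,j,\alpha,\beta)\in E(\{1,\dots,\tau\})$ with the $(\alpha,\beta)$ entry of $W_{ij}$. For a set $E$ of these entries, let $\mathcal Y_b(E)$ be the Zariski closure of their joint image on the part of $\cX_{T_b}$ where $L$ is invertible. This variety is irreducible, and $\mathcal Y_{b+1}(E)\subset\mathcal Y_b(E)$. Its dimension is the transcendence degree over $\C$ of the restricted entries. Thus $E\mapsto\dim\mathcal Y_b(E)$ is a matroid rank function.

Now let $b\le2\tau-3$, and let $Z\subset\{1,\dots,\tau\}$ have at least $z_b$ elements. Lemma \ref{lem:inner} gives an $h\in\cG_{s_{b+1}}$, involving only the entries $E(Z)$, such that $\hat h(a)=0$ and $\hat h$ does not vanish on $\cX_{T_b}$. The set $T_{b+2}$ is not $(b+1)$-active, by minimality of $T_{b+1}$. Hence $\hat h$ vanishes on $\cX_{T_{b+2}}$. It follows that $\mathcal Y_{b+2}(E(Z))$ is a proper subvariety of the irreducible variety $\mathcal Y_b(E(Z))$, and so has smaller dimension.

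The functions $d_b(E)=\dim\mathcal Y_{2b-1}(E)$, $1\le b\le\tau$, are therefore a descending family for $z_1,z_3,z_5,\dots$. This contradicts the choice of $\tau$.\done

\pf{Theorem \ref{thm:local}}
Take $w=2r$, and let $\Omega'_{ii}$ and $\Omega''_{ii}$ be the two diagonal $r\times r$ blocks of $\Omega_{ii}$. Choose $s_0$, depending only on $r$, so that $\cG_{s_0}$ contains the following polynomials:
\begin{itemize}
\item $1+\omega_{00}^{11}$;
\item the coefficients in $t$ of $\det(I-t\Omega'_{ii})$ and $\det(I-t\Omega''_{ii})$;
\item the Sylvester determinants of these two polynomials in $t$, truncated to any formal degrees between $1$ and $r$.
\end{itemize}
Let $s(r)$ be the integer $s^*$ given by Proposition \ref{prp:global} for $w$ and $s_0$. By saturation and (\ref{eq:clear}), every test pencil that is invertible at $a$ satisfies
\begin{equation}\label{eq:generic}
g\in\cG_{s_0},\quad\hat g\not\equiv0\quad\Longrightarrow\quad\hat g(a)\ne0.
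\end{equation}
Call $\mu\in\mathcal M$ regular if $P(\mu,a)Q(\mu,a)\ne0$. At most $2n$ values are not regular. We draw two consequences from (\ref{eq:generic}).

First, for $\lambda_0\in\sigma(A(0))$,
\begin{equation}\label{eq:constant}
P(\lambda_0,\cdot)\not\equiv0\quad\Longrightarrow\quad P(\lambda_0,a)\ne0.
\end{equation}
To prove this, put $D_j(\mu,\theta)=\det(\Lambda_j-A-BFC)$ for $0\le j\le n$. This polynomial has degree at most $j$ in $\mu$. It is nonzero, since it equals $P(\lambda_0,\theta)$ at $\mu=\lambda_0$. Thus at most $n^2$ values of $\mu$ make some $D_j(\mu,\cdot)$ zero, and we can fix a regular $\mu\in\mathcal M$ different from all of them. Then $D_n(\mu,a)=P(\mu,a)\ne0$. If $j\ge1$ and $D_j(\mu,a)\ne0$, the test pencil $(\mu,\lambda_0,j)$ is invertible at $a$. Adding $U_0V_0$ to it replaces $\Lambda_j$ by $\Lambda_{j-1}$. For $g=1+\omega_{00}^{11}$, equation (\ref{eq:detK}) therefore gives
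\[
\hat g=\det(I+W_{00})=D_{j-1}/D_j\not\equiv0.
\]
By (\ref{eq:generic}), $D_{j-1}(\mu,a)\ne0$. Descending to $D_0=P(\lambda_0,\cdot)$ proves (\ref{eq:constant}).

Second, fix $i\le q$. Let $d'$ and $d''$ be the degrees of $P$ and $Q$ in $p_i$. Both are at most $r$ by (\ref{eq:detK}). Let $c_i(\lambda,\theta)$ be the coefficient of $t^{d'}$ in $P(\lambda,\theta+te_i)$. If $d',d''\ge1$, let $R_i(\lambda,\theta)$ be the Sylvester determinant in $t$ of $P(\lambda,\theta+te_i)$ and $Q(\lambda,\theta+te_i)$. We claim that for $f\in\{c_i,R_i\}$,
\begin{equation}\label{eq:moving}
f\not\equiv0\quad\Longrightarrow\quad f(\cdot,a)\not\equiv0.
\end{equation}
The degree of $f$ in $\lambda$ is at most $2rn$, so there is a regular $\mu\in\mathcal M$ with $f(\mu,\cdot)\not\equiv0$. Any test pencil $(\mu,\lambda_0,n)$ is invertible at $a$, and the diagonal blocks of its $W_{ii}$ satisfy
\begin{align*}
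P(\mu,\theta+te_i)&=P(\mu,\theta)\det(I-tW'_{ii}),\\
Q(\mu,\theta+te_i)&=Q(\mu,\theta)\det(I-tW''_{ii}).
\end{align*}
Thus $f(\mu,\cdot)$ is a product of powers of $P(\mu,\cdot)$ and $Q(\mu,\cdot)$ with some $\hat g$, $g\in\cG_{s_0}$. By (\ref{eq:generic}), $f(\mu,a)\ne0$, which proves (\ref{eq:moving}).

(Necessity) Suppose the system is structurally complete. Condition (i) follows from Theorem \ref{thm:cuts}(i) and (\ref{eq:constant}). For given $i$, condition (ii) is immediate if $d'=0$ or $d''=0$. Otherwise $R_i\not\equiv0$, because $P$ and $Q$ are coprime by Lemma \ref{lem:factor}. By (\ref{eq:moving}), $R_i(\cdot,a)\not\equiv0$. This excludes a common factor of positive degree in $t$.

(Sufficiency) Suppose the system is not structurally complete, and take $\phi$ from Lemma \ref{lem:factor}. If $\phi=\lambda-\lambda_0$, then (i) fails. Otherwise $\phi$ involves some $p_i$. By (\ref{eq:moving}) applied to $c_i$, the polynomial $P(\lambda,a+te_i)$ has the full degree $d'$ in $t$. No factor of $P$ can then lose degree in $p_i$ under this substitution. Hence $\phi(\lambda,a+te_i)$ has positive degree in $t$, and (ii) fails.\done

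\subsection{Proof of Theorem \ref{thm:poly}}

A saturated point is found by changing one variable at a time, as in Geelen's algorithm for matrix completion \cite{Geelen}.

\pf{Theorem \ref{thm:poly}}
Let $s=s(r)$, which is a constant. Compute rational factors $X_i,Y_i$ by Gaussian elimination. Every element of $\cG_s$ is a sum of at most $s$ signed monomials of degree at most $s$, so $|\cG_s|$ is polynomial in $\nu$. Index the test polynomials by $(\mu,\lambda_0,j,g)$. Their number is at most $H=|\mathcal M|\,n^2|\cG_s|$, and each has degree at most $2rs$ in each variable. Let $\Phi(a)$ count those that are nonzero at $a$.

Start at $a=0$. As long as $\Phi$ can be increased by replacing one coordinate of $a$ with an element of $\{0,\dots,2rsH\}$, make such a replacement. There are at most $H$ replacements, and all coordinates have polynomially bounded values.

The final point is $s$-saturated. Otherwise some test polynomial is zero at $a$ but not on a line $a+\R e_i$. Its product with all test polynomials that are nonzero at $a$ restricts to a nonzero polynomial of degree at most $2rsH$ on that line. One of the permitted values of $\theta_i$ is not a root of this product, and choosing it increases $\Phi$.

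To evaluate $\Phi(a)$ in rational arithmetic, treat $\lambda_0$ as an indeterminate $\lambda$. For each $(\mu,j,g)$, compute $h(\lambda)=g_L(a)\in\mathbb Q[\lambda]$ from the determinant and adjugate of $L(a)$. Let $\pi$ be the squarefree part of $\det(\lambda I-A(0))$. The contribution of $(\mu,j,g)$ to $\Phi(a)$ is $\deg\pi-\deg\gcd(\pi,h)$. These univariate determinant and gcd computations take polynomial time.

At the final point, condition (i) of Theorem \ref{thm:local} says that $\gcd(\pi,P(\cdot,a))=1$. Condition (ii) requires at most $q$ resultants, each of order at most $2r$ over $\mathbb Q[\lambda]$. Structural completeness is thus decided in polynomial time.

Finally, suppose the system is structurally complete. By Lemma \ref{lem:factor}, $\operatorname{Res}_\lambda(P,Q)$ is nonzero, and its degree in $p_1$ is at most $2nr$. It stays nonzero for some value $p_1\in\{0,\dots,2nr\}$. Since $P$ and $Q$ are monic in $\lambda$, the system with this value substituted is still structurally complete. Substitution in (\ref{eq:M}) leaves a rank-$r$ parameterization in the remaining parameters, so the decision procedure finds such a value. Repeating this for $p_2,\dots,p_q$ gives the required vector.\done

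\section{Concluding Remarks}

For parameters of rank at most $r$, this paper has given two necessary and sufficient conditions for structural completeness. The second yields a deterministic polynomial-time algorithm when $r$ is fixed and the data are rational. Three questions remain: (1) how small $s(r)$ can be made, since the proof gives no useful bound; (2) whether the exponent of the running time can be made independent of $r$; and (3) whether the generic multiplicities of the fixed eigenvalues can also be computed in deterministic polynomial time for every fixed $r$.

\end{document}
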